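# Learning Similar Linear Representations from Small Contaminated Tasks: Minimax Rates against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ linear regression tasks in dimension $p$, with $n$ observations each, whose $r$-dimensional representations lie within distance $h$ of a common one. An adversary inspects the data and replaces a fraction $\epsilon\lesssim 1/r$ of the tasks. Tian, Gu and Feng (2025) gave estimators for $n\gtrsim p+\log T$, with gaps between their upper and lower bounds in both $h$ and $\epsilon$. We give a polynomial-time estimator that improves both of their upper bounds and remains valid down to $n\gtrsim r+\log T$. For diverse tasks with signals of constant size and $r\ge2$, the minimax error of the worst uncontaminated task is
$$\left\{\sqrt{\frac{pr}{nT}}+\sqrt{\frac{r+\log T}{n}}+\sqrt r\,h+\frac{\epsilon r\sqrt p}{n}\right\}\wedge\sqrt{\frac{p+\log T}{n}}\wedge1,$$
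up to a factor $\sqrt{\log(e/\epsilon)}$ in the fourth term. That term is new. It shows that consistency requires $n\gg\epsilon r\sqrt p$, however many tasks there are. Our upper bound allows unknown task-specific design covariances when $n\gtrsim p+\log T$. For smaller $n$, they must be known or common to the tasks.

## 1 Introduction

### 1.1 Representation Multi-task Learning with Small Tasks

Multi-task learning (MTL) is most useful when no task has enough data to be learned alone. A learner in that position must rely on the other tasks, some of which may have been tampered with. We ask how much harm this can do to a task whose own data are intact.

We use the model of Tian, Gu and Feng (2025), henceforth TGF. Task $t\in[T]$ originally has $n$ i.i.d. observations from
$$y=x^\top\beta_t+\varepsilon,\qquad \beta_t=A_t\theta_t,\qquad \|A_tA_t^\top-\bar A\bar A^\top\|\le h,\tag{1}$$
where $A_t,\bar A\in\mathbb R^{p\times r}$ have orthonormal columns. The tasks are independent. An *adaptive* adversary, who knows the parameters and sees all the data, then replaces the data of at most $k=\epsilon T$ tasks, where $k$ is an integer. The set $S$ of untouched tasks is unknown. We want to estimate $\beta_t$ for every $t\in S$.

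### 1.2 Related Works

**Shared representations.** Du et al. (2021) and Tripuraneni et al. (2021) studied the case $h=\epsilon=0$. Niu et al. (2024) and Cai et al. (2026) obtained sharp or nearly sharp rates for the shared subspace, including when $n\ll p$. These works have no outlier tasks.

**Contaminated tasks.** Duan and Wang (2023) proposed penalized estimators for contaminated MTL. Tian, Li and Avella Medina (2026) showed that broad classes of penalties pay $\epsilon\sqrt{p/n}$. They removed the factor $\sqrt p$ by filtering, in a model without low-rank structure. Kong et al. (2020) treated small corrupted tasks whose coefficients take finitely many well-separated values. Toso et al. (2026) studied federated learning of a shared representation with Byzantine clients.

The closest work is TGF, who analyzed a penalized empirical risk minimizer (pERM) and a spectral method in model (1). They left the optimal rate for $\epsilon>0$ open, and asked whether the contamination term must depend on $p$. Table 1 compares their results with ours.

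**Adaptive adversaries.** Canonne et al. (2023) separated adaptive from oblivious contamination in Gaussian mean testing. Hanneke et al. (2022) found a dimension-dependent cost for poisoning aimed at one test point in classification. Our lower bound is in the same spirit but uses a different construction.

| Result | Sample size | Error of the worst task in $S$ |
|---|---|---|
| pERM (TGF, Theorem 2) | $n\gtrsim p+\log T$ | $r\sqrt{\frac p{nT}}+\sqrt{\frac{r\ell}n}+\sqrt rh+\epsilon r^{3/2}\sqrt{\frac{p+\log T}n}$ |
| Spectral (TGF, Theorem 7) | $n\gtrsim p+\log T$ | $\sqrt{\frac{pr}{nT}}+\sqrt{\frac\ell n}+\sqrt rh+\sqrt{\epsilon r}$ |
| Lower bound (TGF, Theorem 8) | | $\sqrt{\frac{pr}{nT}}+\sqrt{\frac\ell n}+h+\frac{\epsilon r}{\sqrt n}$ |
| **Upper bound (Theorems 1 and 3)** | $n\gtrsim r+\log T$ | $\sqrt{\frac{pr}{nT}}+\sqrt{\frac\ell n}+\sqrt rh+\frac{\epsilon r\sqrt{p\log(e/\epsilon)}}n$ |
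| **Lower bound (Theorem 2)** | all $n$ | $\sqrt{\frac{pr}{nT}}+\sqrt{\frac\ell n}+\sqrt rh+\frac{\epsilon r\sqrt p}n$ |

*Table 1. Worst-case rates for diverse tasks with $\|\beta_t\|\asymp1$, where $\ell=r+\log T$. Each rate is capped at $1\wedge\sqrt{(p+\log T)/n}$.*

### 1.3 Our Contributions

1. We prove a lower bound of order $\epsilon r\sqrt p/n$. The attack needs to see only the covariates of one honest task. No such term arises when the outliers are independent of the honest data.
2. We attain this bound in polynomial time, up to $\sqrt{\log(e/\epsilon)}$. For each task, the estimator discards the other tasks that most influence its estimate.
3. We raise the lower bound for heterogeneity from $h$ to $\sqrt rh$, which is sharp.
4. We extend the result for small tasks to an unknown common design covariance.

### 1.4 Notations and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. For a $p\times T$ matrix $Z$ and $V\subseteq[T]$, the matrix $Z_V$ is $Z$ with the columns outside $V$ set to zero. Throughout, $\ell=r+\log T$. The constants $c,C$, and those hidden in $\lesssim$, depend only on the constants in the assumptions.

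Section 2 gives the algorithm and the two bounds. Section 3 treats an unknown covariance, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Multi-task Learning under Adaptive Contamination

### 2.1 Problem Set-up

Let $B=(\beta_1,\dots,\beta_T)$, $\sigma=\sigma_r(B)$, $\bar\zeta^2=T^{-1}\sum_t\|\beta_t\|^2$ and $D=(I-\bar A\bar A^\top)B$. The assumptions concern the data before contamination.

**Assumption 1.** The covariates and the noise are independent, centered and sub-Gaussian with bounded parameters. The covariance $\Sigma_t$ of the covariates of task $t$ has eigenvalues in $[1/\kappa,\kappa]$, for a constant $\kappa$.

**Assumption 2.** $\sigma\ge c\,\bar\zeta\sqrt{T/r}>0$.

**Assumption 3.** One of the following holds, with a sufficiently large $C$.

- (a) $n\ge C(p+\log T)$.
- (b) $n\ge C(r+\log T)$, $\max_t\|\beta_t\|\lesssim1$, and the $\Sigma_t$ are known.

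Assumptions 1, 2 and 3(a) are those of TGF. They fix $S$ and attach no coefficients to the outliers. That formulation is included here: give each outlier the coefficient $0$ and fictitious original data. This changes $\bar\zeta$ by at most a constant factor.

### 2.2 Algorithm and Upper Bound

Let $(X_t,y_t)$ be the observed data of task $t$. We summarize them by
$$z_t=(X_t^\top X_t)^+X_t^\top y_t\quad\text{under 3(a)},\qquad z_t=\Sigma_t^{-1}X_t^\top y_t/n\quad\text{under 3(b)}.$$
Put $Z=(z_1,\dots,z_T)$ and $M_V=Z_VZ_V^\top$. Let $P_V$ project onto the top $r$ eigenvectors of $M_V$, and let $Q_V=I-P_V$.

We estimate $\beta_t$ by $P_Vz_t$ for a suitable $V$. An accurate subspace is not enough for this when $n\ll p$. The noise in $z_t$ has length about $\sqrt{p/n}$, so a small tilt of the subspace toward that noise causes a large error. We therefore choose $V$ separately for each $t$, with two tools.

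The first tool is convex trimming. Let $N$ be a seminorm on $p\times T$ matrices and let $W\subseteq[T]$. Define
$$\operatorname{Trim}(W,N)=\{s\in W:\hat a_s\ge\tfrac12\},\qquad \hat a\in\operatorname*{argmin}_{a\in[0,1]^T,\ \sum_s(1-a_s)\le k}N\big(Z_W\operatorname{diag}(a)\big).$$
We use the seminorms $Y\mapsto\|Q_VY\|$ and
$$N_0(Y)=\min_{Y=Y'+Y''}\Big\{\sqrt k\max_s\|Y'e_s\|+\|Y''\|\Big\}.$$

The second tool is a pair of scores. For a target $t$, a level $\mu$, and a vector or matrix $L$ with $p$ rows, let
$$f_V(L)=\|P_VL\|_F,\qquad g_V(L)=\Big(\sum_{j\ge0}\mu^{-2j}\|L^\top M_V^jQ_Vz_t\|^2\Big)^{1/2}.\tag{2}$$
The term $j=0$ of $g_V(z_s)$ measures the alignment of task $s$ with the residual of the target. The later terms measure alignment transmitted through other tasks. If $(\lambda_i,u_i)$ are the eigenpairs of $M_V$ and $c_i=\langle z_s,u_i\rangle\langle u_i,z_t\rangle$, then
$$g_V(z_s)^2=\sum_{i,i'>r}\frac{c_ic_{i'}}{1-\lambda_i\lambda_{i'}/\mu^2}.$$
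We set $g_V=0$ if $\lambda_{r+1}\ge\mu$.

**Algorithm 1 (Targeted trimming).** The inputs are the data, $r$, $k$, and radii $R\in(0,\infty]$ and $\gamma>0$.

1. *Summaries.* Compute $z_1,\dots,z_T$.
2. *Screening.* Set $W_1=\operatorname{Trim}([T],N_0)$, $\mu=\lambda_r(M_{W_1})/2$ and $J=\lceil\log_2(2+p+n\mu)\rceil$.
3. *Subspace trimming.* Start from $V=W_1$ and repeat $J$ times the update $V\leftarrow\operatorname{Trim}(W_1,\|Q_V\cdot\|)$. Call the result $W_2$.
4. *Targeted trimming.* For each $t$, start from $V=W_2\setminus\{t\}$ and repeat the following $J$ times. In $W_2\setminus\{t\}$, find the $k$ tasks with the largest $f_V(z_s)$ and the $k$ tasks with the largest $g_V(z_s)$. The new $V$ consists of the other tasks of $W_2\setminus\{t\}$.
5. *Safeguard.* Project $P_Vz_t$ onto $\{b:\|b\|\le R\}$ and then onto $\{b:\|b-z_t\|\le\gamma\}$. The result is $\hat\beta_t$.

Each call to Trim is a semidefinite program, and additive accuracy $n^{-1/2}$ suffices. The algorithm therefore runs in polynomial time. It does not use $h$.

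Several ingredients are borrowed. Taking the SVD of single-task estimates and safeguarding the result follows TGF. Iterated convex reweighting comes from robust mean estimation (Cheng et al., 2019). Reselecting the discarded set in each round comes from robust regression (Bhatia et al., 2015), and Kong et al. (2020) filter with a score like $f_V$. The proof uses leave-one-out comparisons as in Abbe et al. (2020) and Zhang and Zhou (2024). The new ingredient is the score $g_V$ and its analysis.

Define
$$\zeta_t=\|\beta_t\|\vee\Big(R\wedge\sqrt{(p+\log T)/n}\Big),\qquad\zeta_{\max}=\max_t\zeta_t.$$

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, let $R\ge\max_t\|\beta_t\|$, and let $\epsilon\le c\,\bar\zeta^2/(r\zeta_{\max}^2)$ with $c$ small. Take $\gamma=C\sqrt{(p+\log T)/n}$ with $C$ large. With probability at least $1-e^{-\ell}$, whatever the adversary does, every $t\in S$ satisfies*
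$$\begin{aligned}\|\hat\beta_t-\beta_t\|\lesssim\Bigg\{&\frac{\zeta_t}{\bar\zeta}\sqrt{\frac{r(p+T)}{nT}}+\sqrt{\frac\ell n}+\zeta_t\Big(h+\frac{\|D\|}\sigma\Big)\\&+\frac{\zeta_{\max}}{\bar\zeta^2}\,\frac{\epsilon r\sqrt{p\log(e/\epsilon)}}n\Bigg\}\wedge\sqrt{\frac{p+\log T}n}\wedge R.\end{aligned}\tag{3}$$
*Moreover, $\|D\|/\sigma\lesssim\sqrt r\,h$.*

**Remark 1 (Comparison with TGF).** In their setting take $R=\infty$, so that $\zeta_t$ is their signal strength up to a constant. Then $\zeta_{\max}\ge\sqrt{p/n}$. By the condition on $\epsilon$, the last term in braces is at most $C\sqrt{\log(eT)/n}$, and the second term absorbs it. Thus (3) removes the contamination terms from their Theorems 2 and 7. It also saves a factor $\sqrt r$ in the first term of their Theorem 2 and tolerates $\sqrt r$ times as many outliers as that theorem.

**Remark 2 (Oblivious outliers).** Suppose that $S$ is fixed and the outlier data are independent of the honest data. Run Steps 2 and 3 without task $t$, and apply Step 5 to $P_{W_2}z_t$. Then (3) holds without its contamination term, also under Assumption 3(b). This is verified in Appendix B.2.

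### 2.3 Lower Bound

Let $\mathcal B(h)$ consist of the matrices $B$ that satisfy (1), $\max_t\|\beta_t\|\le1$ and $\sigma_r(B)^2\ge T/(20r)$. For $\tau\ge1$, define
$$\Psi(\tau)=\left\{\sqrt{\frac{pr}{nT}}+\sqrt{\frac\ell n}+\sqrt r\,h+\frac{\epsilon r\sqrt{p\tau}}n\right\}\wedge\sqrt{\frac{p+\log T}n}\wedge1.$$

**Theorem 2 (Lower bound).** *Let $2\le r\le p/2$, $T\ge4r$, $\epsilon\le1/r$, $h\in[0,1]$ and $n\ge1$. Let the covariates be $N(0,I_p)$ and the noise $N(0,1)$. For an absolute constant $c>0$,*
$$\inf_{\{\hat\beta_t\}}\ \sup_{B\in\mathcal B(h)}\ \sup_{\text{adversary}}\ \mathbb P\Big(\max_{t\in S}\|\hat\beta_t-\beta_t\|\ge c\,\Psi(1)\Big)\ge\frac14.$$
*This holds even if the adversary fixes $S$ in advance and sees no data except the covariates of one task in $S$.*

On $\mathcal B(h)$ with $\epsilon\le c/r$, Theorem 1 with $R=1$ gives error $O(\Psi(\log(e/\epsilon)))$. For $n<C\ell$ the zero estimator does the same. The two bounds therefore match up to $\sqrt{\log(e/\epsilon)}$ in one term. They match up to constants when $n\gtrsim\epsilon^2rp\log(e/\epsilon)$, and in particular when $n\gtrsim p$.

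For $h=0$, the per-task sample size that is necessary and sufficient for a small error $\delta$ is
$$n\asymp\frac{pr/T+r+\log T}{\delta^2}+\frac{\epsilon r\sqrt p}{\delta},$$
up to the same logarithm in the last term.

The new term has a simple explanation. The adversary can move the apparent representation by about $\epsilon r/\sqrt n$ without being detected, which is the term in TGF's lower bound. If it aims this movement into the row space of $X_t$, that design magnifies it by $\sqrt{p/n}$.

**Remark 3 (The factor $\sqrt r$).** TGF's Theorem 7 replaces $\sqrt r\,h$ by $h$ when $D$ has a bounded condition number. The inequality behind that step requires $\operatorname{rank}(D)\ge r$. With this proviso $\|D\|/\sigma\lesssim h$, and (3) gives the same improvement. Theorem 2 shows that it is impossible in general. In our hard instance $D$ has rank one.

## 3 Adaptation to an Unknown Covariance

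Suppose now that $\Sigma_t=\Sigma$ for all $t$, with $\Sigma$ unknown. Algorithm 1, run on $z_t=X_t^\top y_t/n$ with $R=\kappa$, returns estimates $w_t$ of $\Sigma\beta_t$. We solve $\Sigma b=w_t$ by robust gradient descent, in the manner of Prasad et al. (2020).

**Algorithm 2.** Let $\hat\Sigma_s=X_s^\top X_s/n$, and let $\delta_0$ be a small constant. For each $t$, start from $b=0$ and repeat the following $\lceil C\log n\rceil$ times.

1. Form $v_s=\hat\Sigma_sb-w_t$ for $s\in[T]$.
2. Let $V=\operatorname{Trim}([T],\|\cdot\|)$, computed for the matrix $(v_1,\dots,v_T)$ and with budget $2\delta_0T$ in place of $k$.
3. Set $b\leftarrow b-(\kappa T)^{-1}\sum_{s\in V}v_s$.

Return the projection of $b$ onto the unit ball.

Two regimes are handled directly. If Assumption 3(a) holds, we use Algorithm 1 with least squares and $R=1$. Otherwise, if $\sqrt{pr/(nT)}+\sqrt{\ell/n}$ exceeds a small constant, we return $0$.

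**Theorem 3.** *Let Assumption 1 hold with a common unknown covariance, let $B\in\mathcal B(h)$, and let $\epsilon\le c/r$ with $c$ small. With probability at least $1-2e^{-\ell}$, this polynomial-time procedure satisfies*
$$\max_{t\in S}\|\hat\beta_t-\beta_t\|\lesssim\Psi(\log(e/\epsilon)).$$

## 4 Discussions

Whether contamination must carry a dimension factor depends on the sample size and on what the adversary sees. For $\epsilon\le c/r$, it does not affect the rate when $n\gtrsim p$ or when the outliers are oblivious. For small tasks and an adaptive adversary, it costs $\epsilon r\sqrt p/n$.

Three questions remain open. We do not know whether the factor $\sqrt{\log(e/\epsilon)}$ is needed. Our attack rotates a plane, so it gives no lower bound for $r=1$. Finally, for $n\ll p$ our upper bound does not cover covariances that are both unknown and task-specific.

## Appendix A. General Lemmas

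We use the following consequence of Vershynin (2018, Theorem 4.6.1). For $n'$ i.i.d. covariates with covariance $\Sigma$ that satisfy Assumption 1, with probability at least $1-2e^{-u}$,
$$\Big\|\sum_{i\le n'}(x_ix_i^\top-\Sigma)\Big\|\lesssim\sqrt{n'(p+u)}+p+u.\tag{4}$$

### A.1 Lemmas

**Lemma 4.** *Under Assumptions 1 and 3 there is a matrix $\Xi=(\xi_1,\dots,\xi_T)$, where $\xi_t$ depends only on the original data of task $t$, such that the following hold for $u\ge1$.*

1. *With probability at least $1-2Te^{-cn}$, the summaries of the original data equal $z_t^\circ:=\beta_t+\xi_t$ for all $t$.*
2. *If $L$ is independent of $\xi_t$ and has rank at most $d$, then $\|L\xi_t\|\lesssim\|L\|\sqrt{(d+u)/n}$ with probability at least $1-e^{-u}$.*
3. *For fixed $E\subseteq[T]$, $\|\Xi_E\|\lesssim\sqrt{(p+|E|+u)/n}$ with probability at least $1-e^{-u}$.*

**Lemma 5.** *Suppose that $N$ does not increase when columns are multiplied by numbers in $[0,1]$, as is true of all the seminorms we use. Then $V=\operatorname{Trim}(W,N)$ satisfies $|W\setminus V|\le2k$, and $N(Z_V)\le2N(Z_G)$ for every $G$ with $|G^c|\le k$.*

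**Lemma 6 (Davis–Kahan).** *Let $P,P'$ be top-$r$ eigenprojectors of symmetric matrices $M,M'$, and let $\Delta=\lambda_r(M)-\lambda_{r+1}(M')>0$. Then*
$$\|P-P'\|_F=\sqrt2\,\|(I-P')P\|_F\le\sqrt2\,\|(M-M')P\|_F/\Delta.$$

**Lemma 7 (cf. TGF, Theorem 1).** *A vector $\beta_t$ has a representation as in (1) if and only if $\|(I-\bar A\bar A^\top)\beta_t\|\le h\|\beta_t\|$.*

### A.2 Proofs of Lemmas

*Proof of Lemma 4.* All data in this proof are the original ones. Set $\xi_t=(z_t-\beta_t)\mathbf 1_{\mathcal F_t}$, where
$$\mathcal F_t=\{X_t^\top X_t\succeq nI/(2\kappa)\}\ \text{ under 3(a)},\qquad\mathcal F_t=\{\|y_t\|^2\le Cn\}\ \text{ under 3(b)}.$$
Part 1 follows from (4) and from Bernstein's inequality, respectively.

We claim that $\mathbb P(|\langle v,\xi_t\rangle|>u)\le2e^{-cnu^2}$ for all unit $v$ and all $u>0$. Under 3(a), given $X_t$, the variable $\langle v,\xi_t\rangle$ is a linear form in the noise whose coefficient vector has norm at most $\sqrt{2\kappa/n}$. This gives the claim. Under 3(b), Bernstein's inequality gives the claim for $u$ up to any fixed constant. For larger $u$, use
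$$|\langle v,\xi_t\rangle|\le C+C\|X_t\Sigma_t^{-1}v\|/\sqrt n,\qquad\mathbb E\exp(c\|X_t\Sigma_t^{-1}v\|^2)\le2^n.$$

Hence $\mathbb E\exp(cn\langle v,\xi_t\rangle^2)\le2$, and by independence $\mathbb E\exp(cn\|\Xi_E^\top v\|^2)\le2^{|E|}$. Apply Markov's inequality on a $1/2$-net of the unit sphere. For part 2 take the sphere of the row space of $L$, which needs at most $5^d$ points. For part 3 take the sphere of $\mathbb R^p$. ∎

*Proof of Lemma 5.* Each discarded task uses more than $1/2$ of the budget. The indicator of $G$ is feasible, so $N(Z_W\operatorname{diag}(\hat a))\le N(Z_G)$. Finally, $Z_V$ is obtained from $2Z_W\operatorname{diag}(\hat a)$ by multiplying columns by numbers in $[0,1]$. ∎

*Proof of Lemma 6.* The equality follows by expanding traces. For eigenpairs $(\lambda_i,u_i)$ of $M$ and $(\lambda'_j,u'_j)$ of $M'$, we have $u_j'^\top(M-M')u_i=(\lambda_i-\lambda_j')u_j'^\top u_i$. Square this and sum over $i\le r<j$. ∎

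*Proof of Lemma 7.* Under (1), $(I-\bar A\bar A^\top)\beta_t=(A_tA_t^\top-\bar A\bar A^\top)\beta_t$, which gives one direction. Conversely, let $\beta_t\ne0$. Choose a unit vector $v\in\operatorname{col}(\bar A)$ whose span contains $\bar A\bar A^\top\beta_t$. Let $A_t$ span $\beta_t$ and $\operatorname{col}(\bar A)\cap v^\perp$. Then $\|A_tA_t^\top-\bar A\bar A^\top\|$ is the sine of the angle between $v$ and $\beta_t$, which is at most $h$. ∎

## Appendix B. Proofs for Section 2

Put $m=k\log(eT/k)$, with $m=0$ if $k=0$. Then $k\le m\le T$, and $[T]$ has at most $e^m$ subsets of size at most $k$. Let $\bar B=B-D$ and $Z^\circ=B+\Xi$.

For a target $t$, define the clean leave-one-out matrix
$$M_0=\sum_{s\ne t}z_s^\circ z_s^{\circ\top}.$$
It is independent of $\xi_t$. Let $P_0$ be its top-$r$ eigenprojector, and put $Q_0=I-P_0$ and $q=Q_0\xi_t$. Let $P_{0,s}$ be the top-$r$ eigenprojector of $M_0-z_s^\circ z_s^{\circ\top}$, which is independent of $\xi_s$.

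By Lemma 4 and a union bound, the following event has probability at least $1-e^{-\ell}$. We have $z_s=z_s^\circ$ on $S$, and for all $t$, all $s\neq t$, all $j\ge0$ and all $E\subseteq[T]\setminus\{t\}$ with $|E|\le k$,
$$\|\Xi\|\le C\sqrt{\tfrac{p+T}n},\qquad\|\xi_t\|\le\gamma,\qquad\|\Xi_E\|\lesssim\sqrt{\tfrac{(p\vee m)+\ell}n},\tag{5}$$
$$\|P_0\xi_t\|+\|P_{0,s}\xi_s\|\lesssim\sqrt{\ell/n},\tag{6}$$
$$\begin{aligned}|\beta_s^\top M_0^jq|&\lesssim\|\beta_s\|\,\lambda_{r+1}(M_0)^j\sqrt{\tfrac{\ell+j}n},\\ \|\Xi_E^\top M_0^jq\|&\lesssim\|\Xi_E\|\,\lambda_{r+1}(M_0)^j\sqrt{\tfrac{(p\wedge m)+\ell+j}n}.\end{aligned}\tag{7}$$
For the last bound, if $m\le p$, apply Lemma 4(2) to $L=\Xi_E^\top M_0^jQ_0$ with $u=m+C\ell+j$. If $m>p$, use $\|\xi_t\|\le\gamma$.

These bounds involve only the original data. The rest of the proof of Theorem 1 is deterministic on this event.

### B.1 Lemmas

Fix $t\in S$. With $C$ from (5), set
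$$\rho=C\sqrt{(p+T)/n}+\|D\|,\qquad\eta=\zeta_t(h+\rho/\sigma)+\sqrt{\ell/n}.$$
Then $\|Z^\circ-\bar B\|\le\rho$. An optimization error of $n^{-1/2}$ in Trim is absorbed by enlarging this $C$. Lemmas 8–11 assume that, with $\alpha=1/100$,
$$\rho+\sqrt k\,\zeta_{\max}+\|\beta_t\|\le\alpha\sigma,\qquad\sqrt{\ell/n}\le\zeta_{\max}.\tag{8}$$

Call $V\subseteq W_1$ *admissible* if it omits at most $6k$ tasks other than $t$. By Lemma 5, every set formed in Steps 2–4 for the target $t$ is admissible. For such a set, write
$$O=V\setminus S,\qquad U=[T]\setminus(V\cap S).$$
These index the retained outliers and the missing original columns. We have $|O|\le k$ and $|U\setminus\{t\}|\le7k$.

**Lemma 8 (Spectral gap).** *For admissible $V$, $\|Z_O\|\le2\alpha\sigma$ and $\|Z_U^\circ\|\vee\|\bar B_U\|\le3\alpha\sigma$. For $M\in\{M_V,M_0\}$,*
$$0.9\sigma^2\le\lambda_r(M)\le1.1\sigma^2,\qquad\lambda_{r+1}(M)\le5\alpha^2\sigma^2.$$
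*In particular, $0.45\sigma^2\le\mu\le0.55\sigma^2$.*

**Lemma 9 (Subspace error).** *Every admissible $V\subseteq W_2$ satisfies $\|Q_V\beta_t\|\lesssim\eta$.*

We compare the scores (2) with the reference scores
$$f_0(L)=\|P_0L\|_F,\qquad g_0(L)=\Big(\sum_{j\ge0}\mu^{-2j}\|L^\top M_0^jq\|^2\Big)^{1/2}.$$
The square of each of the four scores is additive over columns. For admissible $V\subseteq W_2\setminus\{t\}$, let $Y_V$ be the concatenation of $Z_O$ and $Z^\circ_{U\setminus\{t\}}$. With $\Omega=\operatorname{diag}(I,-I)$,
$$M_V-M_0=Y_V\Omega Y_V^\top,\qquad\|Y_V\|\le4\alpha\sigma.\tag{9}$$

**Lemma 10 (Stability of the scores).** *For admissible $V\subseteq W_2\setminus\{t\}$ and any $L$ with $\|L\|\le4\alpha\sigma$:*

1. $|f_V(L)-f_0(L)|\le\frac14f_0(Y_V)$;
2. $\|P_Vq\|\le3\sigma^{-2}\|P_VY_V\|\,g_0(Y_V)$;
3. $|g_V(L)-g_0(L)|\le\frac14g_0(Y_V)+C\sigma\eta$.

**Lemma 11 (Scores of clean tasks).** *Let $f^*$ and $g^*$ be the maxima of $f_0(Z_E^\circ)$ and $g_0(Z_E^\circ)$ over $E\subseteq[T]\setminus\{t\}$ with $|E|\le k$. Then*
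$$f^*\lesssim\sqrt k\,\zeta_{\max},\qquad g^*\lesssim\sqrt{pm}/n+\sigma\eta.$$

### B.2 Proof of Theorem 1

By Lemma 7, $\|D\|\le\|D\|_F\le h\bar\zeta\sqrt T$. Assumption 2 then gives $\|D\|/\sigma\lesssim\sqrt rh$.

**Reduction to (8).** Both balls in Step 5 contain $\beta_t$, so
$$\|\hat\beta_t-\beta_t\|\le\|P_Vz_t-\beta_t\|\wedge2R\wedge2\gamma.$$
By Assumption 2, the expression in braces in (3) is at least $c\eta$. So there is nothing to prove if $\eta\gtrsim R\wedge\gamma$. This covers three cases:

- if $\rho>\alpha\sigma/3$, then $\eta\gtrsim\zeta_t\gtrsim R\wedge\gamma$;
- if $\|\beta_t\|>\alpha\sigma/3$, then $\eta\gtrsim\rho\gtrsim\gamma$;
- if $\sqrt{\ell/n}>\zeta_{\max}$, then $\eta\gtrsim R\wedge\gamma$.

The condition on $\epsilon$ gives $\sqrt k\zeta_{\max}\le\alpha\sigma/3$. We may therefore assume (8).

**Error decomposition.** For the final set $V$ of Step 4, Lemma 9 and (6) give
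$$\|P_Vz_t-\beta_t\|\le\|Q_V\beta_t\|+\|P_0\xi_t\|+\|P_Vq\|\le C\eta+\|P_Vq\|.\tag{10}$$
If $k=0$, then $P_V=P_0$ and $P_Vq=0$. So let $k\ge1$.

**Contraction in Step 4.** Suppose one round takes $V$ to $V'$, with associated sets $O'$ and $U'$. Let $\phi$ stand for $f$ or $g$. At most $k-|O'|$ of the $k$ tasks discarded by $\phi_V$ are outliers. So they include a set $E\subseteq S\setminus\{t\}$ of size $|O'|$. Every task in $E$ scores at least as high as every task in $O'$, whence
$$\phi_V(Z_{O'})\le\phi_V(Z_E^\circ).$$
Both matrices have norm at most $2\alpha\sigma$, so Lemma 10 converts each side to reference scores. Also $\phi_0(Z^\circ_{U'\setminus\{t\}})\le\sqrt7\,\phi^*$. Together these give
$$f_0(Y_{V'})\le4f^*+\tfrac12f_0(Y_V),\qquad g_0(Y_{V'})\le4g^*+C\sigma\eta+\tfrac12g_0(Y_V).$$

Initially, $f_0(Y_V)\le\sqrt r\,\sigma$ and $g_0(Y_V)\le\sigma\gamma$ by (9) and Lemma 8. The choice of $J$ ensures that $2^J\ge p$ and $2^J\gtrsim\sigma\sqrt n$. After $J$ rounds, the initial values therefore contribute $O(\sqrt{\ell/n})$ and $O(\sigma\sqrt{\ell/n})$, respectively. By Lemma 11 and (8), the final set satisfies
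$$f_0(Y_V)\lesssim\sqrt k\,\zeta_{\max},\qquad g_0(Y_V)\lesssim\sqrt{pm}/n+\sigma\eta.$$

**Conclusion.** Lemma 10(1) with $L=Y_V$, together with (9), gives $\|P_VY_V\|\lesssim\sigma\wedge(\sqrt k\zeta_{\max})$. By Lemma 10(2) and Assumption 2,
$$\|P_Vq\|\lesssim\frac{\zeta_{\max}\sqrt{kmp}}{n\sigma^2}+\eta\lesssim\frac{\zeta_{\max}}{\bar\zeta^2}\,\frac{\epsilon r\sqrt{p\log(e/\epsilon)}}n+\eta.$$
With (10), this proves (3). ∎

For Remark 2, Lemmas 8 and 9 are unchanged, because admissible sets may omit $t$. The projector $P_{W_2}$ is now independent of $\xi_t$. Lemma 4(2) and a union bound give $\|P_{W_2}\xi_t\|\lesssim\sqrt{\ell/n}$, so the error is $O(\eta)$.

### B.3 Proof of Theorem 2

Split the tasks $2,\dots,T$ into groups $G_1,\dots,G_r$ with sizes in $[T/(2r),2T/r]$. We prove five lower bounds:
$$1\wedge\sqrt{\tfrac{pr}{nT}},\qquad1\wedge\sqrt{\tfrac rn},\qquad1\wedge\sqrt{\tfrac{\log T}n},\qquad1\wedge\sqrt rh\wedge\sqrt{\tfrac pn},\qquad1\wedge\tfrac{\epsilon r\sqrt p}n.$$
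Their maximum is at least $c\Psi(1)$.

**Part 1: the first four bounds.** These use no contamination. The first three are essentially in TGF.

The Kullback–Leibler divergence between the models $B$ and $B'$ is $n\|B-B'\|_F^2/2$. By Fano's inequality, any test among $K\ge4$ models with pairwise divergences at most $(\log K)/4$ errs with probability at least $1/4$ under one of them. A $d$-dimensional ball of radius $\delta$ contains $4^d$ points that are $\delta/4$-separated.

Let $\mathcal L=\operatorname{span}(e_1,\dots,e_r)$ and $v=r^{-1/2}\sum_{j\le r}e_j$. Start from $\beta_1=v/2$ and $\beta_s=e_j/2$ for $s\in G_j$. In each family below, $\delta$ is a small constant times the corresponding bound, and $u$ ranges over such a separated set.

1. Set $\beta_1=e_2/2$, and add the same $u\in\mathcal L^\perp$ to every coefficient in $G_1$.
2. Add $u\in\mathcal L$ to $\beta_1$.
3. Multiply one of the $T$ columns by $1+\delta$.
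4. Add $u\in\mathcal L^\perp$ to $\beta_1$.

All these matrices have column norms at most $1$ and $\sigma_r(B)^2\ge T/(8r)$. Those in the first three families have rank $r$, so they lie in $\mathcal B(0)$.

In the fourth family, let $\bar A$ span $\beta_1$ and $\mathcal L\cap v^\perp$. We have $e_j-v/\sqrt r\in\mathcal L\cap v^\perp$ and $v=2\beta_1-2u$. So $e_j$ is within $2\|u\|/\sqrt r\le h$ of $\operatorname{col}(\bar A)$, and Lemma 7 shows that $B\in\mathcal B(h)$.

The pairwise divergences are $O(nT\delta^2/r)$ in the first family and $O(n\delta^2)$ in the others. The values of $\log K$ are of order $p$, $r$, $\log T$ and $p$. Fano's inequality gives the four bounds.

**Part 2: the contamination bound.** Let $k\ge1$. If $n>c_1p$ for a small constant $c_1$, then $\epsilon r\sqrt p/n\lesssim n^{-1/2}$ and the second bound suffices. So assume $n\le c_1p$. Put
$$d=p-r+2\ge p/2,\qquad\epsilon'=\epsilon r/40,\qquad\varphi=1\wedge\frac{\epsilon'\sqrt p}{3n}.$$
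Let $\Gamma$ be a rotation of $\mathbb R^2$ with $\|\Gamma-I\|=\varphi$.

*Two coupled models.* The groups $G_3,\dots,G_r$ receive the last $r-2$ coordinate vectors, multiplied by $1/2$. All other coefficients are supported on the first $d$ coordinates. Let $X\in\mathbb R^{n\times d}$ be the design of task 1 on those coordinates, and let $\Pi$ project onto its row space. Draw $A\in\mathbb R^{d\times2}$ independently, with i.i.d. $N(0,1/(4d))$ entries, and set
$$A'=(I-\Pi)A+\Pi A\Gamma.$$
Given $X$, the map $A\mapsto A'$ is a linear isometry for the Frobenius norm. So $A'$ has the law of $A$ and is also independent of $X$. With $e_1,e_2$ now the basis of $\mathbb R^2$, the two models are
$$\begin{aligned}\text{Model I:}\quad&\beta_1=Ae_1,&&\beta_s=Ae_j\quad(s\in G_j,\ j=1,2),\\ \text{Model II:}\quad&\beta_1'=A'\Gamma^\top e_1,&&\beta'_s=A'e_j\quad(s\in G_j,\ j=1,2).\end{aligned}$$
In each model the coefficients are independent of the covariates and the noise, so each defines a valid prior. Moreover,
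$$\beta_1'-\beta_1=(I-\Pi)A(\Gamma^\top-I)e_1,\qquad\text{and hence}\qquad X\beta_1'=X\beta_1.\tag{11}$$

Let $\mathcal G$ be the event that $\|\Pi A\|_F^2\le10n/d$ and that both singular values of $(I-\Pi)A$ lie in $[0.4,0.6]$. Since $\mathbb E\|\Pi A\|_F^2=n/(2d)$, the first condition fails with probability at most $1/20$. Given $X$, the matrix $(I-\Pi)A$ is a Gaussian $(d-n)\times2$ matrix in a suitable basis. For small $c_1$, the dimension $d$ is large and $n/d$ is small, so Chebyshev's inequality bounds the failure probability of the second condition by $1/20$. Thus $\mathbb P(\mathcal G)\ge0.9$.

On $\mathcal G$, both $A$ and $A'$ have singular values in $[0.4,0.7]$. Both coefficient matrices then lie in $\mathcal B(0)$, and (11) gives $\|\beta_1'-\beta_1\|\ge0.4\varphi$.

*The attack.* For $j=1,2$, let $\pi_j$ and $\pi_j'$ be the densities of the data of one task with coefficient $Ae_j$ and $A'e_j$. On $\mathcal G$, Pinsker's inequality gives
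$$\operatorname{TV}(\pi_j,\pi_j')\le\tfrac12\sqrt n\,\|(A-A')e_j\|\le\tfrac12\varphi n\sqrt{10/d}\le\epsilon'.$$
We now use the mixture construction of Chen et al. (2018). The density
$$\bar\pi_j=\frac{\pi_j\vee\pi'_j}{1+\operatorname{TV}(\pi_j,\pi'_j)}$$
dominates both $(1-\epsilon')\pi_j$ and $(1-\epsilon')\pi'_j$.

Mark each task of $G_1\cup G_2$ independently with probability $\epsilon'$, and let $S$ be the set of unmarked tasks. In Model I, on $\mathcal G$, the adversary redraws each marked task of $G_j$ from the density $\{\bar\pi_j-(1-\epsilon')\pi_j\}/\epsilon'$. In Model II it uses $\pi_j'$ in place of $\pi_j$. Off $\mathcal G$ it changes nothing.

In either model, the coefficients and $X$ determine both $A$ and $A'$, so the adversary needs no other data. The expected number of marks is at most $k/10$. The budget is therefore exceeded with probability at most $0.1$.

*Indistinguishability.* Condition on $(A,X)$ in $\mathcal G$. In both models, the tasks of $G_j$ are independent with density $\bar\pi_j$ for $j=1,2$. By (11), the data of task 1 also have the same law in both, as do those of the other groups. Consequently, for any estimator,
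$$\mathbb P_{\rm I}\big(\|\hat\beta_1-\beta_1\|\ge\varphi/5,\ \mathcal G\big)+\mathbb P_{\rm II}\big(\|\hat\beta_1-\beta'_1\|\ge\varphi/5,\ \mathcal G\big)\ge0.9.$$
So in one of the models, with probability at least $0.45-0.1>1/4$, the error is at least $\varphi/5$, the coefficients lie in $\mathcal B(0)$, and the budget is respected. Conditioning on the coefficients and the marks yields a fixed $B\in\mathcal B(0)$ and a fixed $S\ni1$ with error probability at least $1/4$. Since $\varphi\asymp1\wedge(\epsilon r\sqrt p/n)$, the proof is complete. ∎

### B.4 Proofs of Lemmas

*Proof of Lemma 8.* By Lemma 5 and (8),
$$N_0(Z_{W_1})\le2N_0(B_S+\Xi_S)\le2(\sqrt k\zeta_{\max}+\|\Xi\|)\le2\alpha\sigma.$$
Any $k$ columns of a matrix $Y$ have spectral norm at most $N_0(Y)$, so $\|Z_O\|\le2\alpha\sigma$. Both $\|Z_U^\circ\|$ and $\|\bar B_U\|$ are at most $\sqrt{7k}\,\zeta_{\max}+\|\beta_t\|+\rho\le3\alpha\sigma$.

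Weyl's inequality gives $|\sigma_r(Z^\circ)-\sigma|\le\alpha\sigma$ and $\sigma_{r+1}(Z^\circ)\le\rho\le\alpha\sigma$. Apply it again to
$$M_V=Z^\circ Z^{\circ\top}+Z_OZ_O^\top-Z_U^\circ Z_U^{\circ\top},\qquad M_0=Z^\circ Z^{\circ\top}-z_t^\circ z_t^{\circ\top}$$
to obtain the eigenvalue bounds. ∎

*Proof of Lemma 9.* We first show that every admissible $V$ satisfies
$$(1-\alpha)\sigma\,\|Q_V\bar A\|\le\|Q_V\bar B\|\le2\rho+6\alpha\,\sigma_{r+1}(Z_V).\tag{12}$$
The first inequality holds because $\sigma_r(\bar B)\ge\sigma-\|D\|\ge(1-\alpha)\sigma$.

For the second, put $G=V\cap S$ and $F=Z^\circ-\bar B$, so that $Z_V=\bar B_G+F_G+Z_O$. Let $K\in\mathbb R^{T\times r}$ hold the top $r$ right singular vectors of $Z_V$. Then $Q_VZ_VK=0$. The rows of $K$ indexed by $O$ form a matrix of norm at most $\|Z_O\|/\sigma_r(Z_V)\le3\alpha$. Also $\|Q_VZ_O\|\le\|Q_VZ_V\|=\sigma_{r+1}(Z_V)$. Therefore
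$$\|Q_V\bar B_GK\|\le\rho+3\alpha\,\sigma_{r+1}(Z_V).$$
By Lemma 8, the remainder
$$\bar B-\bar B_GKK^\top=\bar B_U+(Z_V-F_G-Z_O)(I-KK^\top)$$
has norm at most $(3+\sqrt5+1+2)\alpha\sigma\le9\alpha\sigma$. Its columns lie in $\operatorname{col}(\bar A)$. After multiplication by $Q_V$, its norm is thus at most $9\alpha\sigma\|Q_V\bar A\|\le\frac12\|Q_V\bar B\|$. The triangle inequality now gives (12).

If a round of Step 3 takes $V$ to $V'$, then Lemma 5 and (12) give
$$\sigma_{r+1}(Z_{V'})\le\|Q_VZ_{V'}\|\le2\|Q_VZ^\circ\|\le6\rho+\tfrac12\sigma_{r+1}(Z_V).$$
Hence $\sigma_{r+1}(Z_{W_2})\le12\rho+2^{-J}\sigma\lesssim\rho$. Deleting columns cannot increase singular values, so the same bound holds for every $V\subseteq W_2$. If such a $V$ is admissible, (12) gives $\|Q_V\bar A\|\lesssim\rho/\sigma$. By Lemma 7,
$$\|Q_V\beta_t\|\le\|\beta_t\|(\|Q_V\bar A\|+h)\lesssim\eta.\qquad∎$$

*Proof of Lemma 10.* Write $Y=Y_V$. Lemmas 6 and 8 and (9) give $\|P_V-P_0\|_F\le2\sigma^{-2}\|Y\|f_0(Y)$. Hence
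$$|f_V(L)-f_0(L)|\le\|P_V-P_0\|_F\|L\|\le32\alpha^2f_0(Y),$$
which proves part 1.

Let $\omega$ be uniform on the complex circle $|\omega|=\mu$, and put
$$H_V=\omega(\omega I-M_V)^{-1},\qquad H_0=\omega(\omega I-M_0)^{-1}.$$
By Lemma 8, the circle is at distance at least $0.35\sigma^2$ from both spectra. So $\|H_V\|\le2$ and $\|\omega^{-1}H_V\|\le3\sigma^{-2}$. The resolvent identity and (9) give
$$H_V-H_0=\omega^{-1}H_VY\Omega Y^\top H_0.\tag{13}$$
The average of $\omega/(\omega-\lambda)$ is $1$ for $0\le\lambda<\mu$ and $0$ for $\lambda>\mu$. Thus $\mathbb E_\omega H_V=Q_V$ and $\mathbb E_\omega H_0=Q_0$. Moreover $H_VQ_V=\sum_{j\ge0}\omega^{-j}M_V^jQ_V$, and likewise for $H_0Q_0$. Parseval's identity gives
$$g_V(L)^2=\mathbb E_\omega\|L^\top H_VQ_Vz_t\|^2,\qquad g_0(L)^2=\mathbb E_\omega\|L^\top H_0q\|^2.\tag{14}$$

Since $Q_0q=q$ and $P_V$ commutes with $H_V$, (13) yields
$$P_Vq=P_V(Q_0-Q_V)q=-\mathbb E_\omega\big[\omega^{-1}H_V(P_VY)\,\Omega\,Y^\top H_0q\big].$$
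Part 2 follows from (14) and the Cauchy–Schwarz inequality. In particular, $\|P_Vq\|\le12\alpha\sigma^{-1}g_0(Y)$.

For part 3, write $Q_Vz_t=q+w$, where $w=Q_V\beta_t+Q_VP_0\xi_t-P_Vq$. By Lemma 9 and (6), $\|w\|\le C\eta+12\alpha\sigma^{-1}g_0(Y)$. By (13),
$$H_VQ_Vz_t-H_0q=H_Vw+\omega^{-1}H_VY\Omega Y^\top H_0q.$$
The triangle inequality in (14) now gives
$$|g_V(L)-g_0(L)|\le\|L\|\big(2\|w\|+3\sigma^{-2}\|Y\|g_0(Y)\big)\le C\sigma\eta+144\alpha^2g_0(Y).\qquad∎$$

*Proof of Lemma 11.* We may assume $k\ge1$. Then $\|z_s^\circ\|\le\zeta_{\max}+\rho\le\alpha\sigma$ for all $s$. For $s\ne t$, apply Lemma 6 to $M_0$ and $M_0-z_s^\circ z_s^{\circ\top}$. This gives
$$\|(I-P_{0,s})P_0\|\le2\sigma^{-2}\|z_s^\circ\|\,\|P_0z_s^\circ\|.$$
It follows that $\|P_0z_s^\circ\|\le\|P_{0,s}z_s^\circ\|+2\alpha^2\|P_0z_s^\circ\|$. By (6) and (8), $\|P_0z_s^\circ\|\lesssim\zeta_{\max}$. This bounds $f^*$.

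Next, $\lambda_{r+1}(M_0)\le\mu/2$ by Lemma 8. Summing (7) over $j$ and using (5),
$$\begin{aligned}g_0(Z_E^\circ)&\le\sum_{j\ge0}\mu^{-j}\big(\|B_E^\top M_0^jq\|+\|\Xi_E^\top M_0^jq\|\big)\\&\lesssim\sqrt k\,\zeta_{\max}\sqrt{\frac\ell n}+\frac{\sqrt{(p+\ell)(m+\ell)}}n.\end{aligned}$$
The first term is at most $\sigma\eta$. For the second, note that $(p+\ell)(m+\ell)=pm+\ell(p+m+\ell)$ and $(p+m+\ell)/n\lesssim\rho^2\le\sigma^2$. So it is at most $\sqrt{pm}/n+C\sigma\eta$. ∎

## Appendix C. Proof of Theorem 3

In the two regimes handled directly, the claim follows from Theorem 1 or from $\Psi\asymp1$. In the remaining regime, $n\ge C\ell$, the quantity $\nu=\sqrt{(p+T)/(nT)}$ is below a small constant, and the single-task rate is $\gtrsim1$. Let $\psi$ be the expression in braces in $\Psi(\log(e/\epsilon))$, so that $\nu\lesssim\psi$. Because of the final projection, it suffices to prove that the error is $O(\psi)$.

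The proof of Theorem 1 uses the regression model only through Lemma 4. That lemma holds, with the same proof, for the summaries $X_t^\top y_t/n$ and their means $\Sigma\beta_t$. These means have norm at most $\kappa$ and relative distance at most $\kappa^2h$ from $\operatorname{col}(\Sigma\bar A)$. Also $\sigma_r(\Sigma B)\ge\sigma/\kappa$. Hence $\|w_t-\Sigma\beta_t\|\lesssim\psi$ for all $t\in S$, with probability at least $1-e^{-\ell}$.

Let $\hat\Sigma_s^\circ$ be the original sample covariances. With probability at least $1-e^{-\ell}$,
$$\max_{E\subseteq[T]}\Big\|\frac1T\sum_{s\in E}(\hat\Sigma_s^\circ-\Sigma)\Big\|\le C\nu\le\delta_0,\qquad\max_t\big\|\big((\hat\Sigma_s^\circ-\Sigma)\beta_t\big)_{s\in[T]}\big\|\lesssim\sqrt T\,\nu.\tag{15}$$
The first bound is (4) with a union bound over the $2^T$ subsets. The second is Lemma 4, applied for each $t$ to the noiseless responses $X_s\beta_t$.

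Fix $t\in S$ and an iterate $b$, and put $u=b-\beta_t$. Define
$$G=\{s\in S:u^\top\hat\Sigma_su\le(\kappa+1)\|u\|^2\}.$$
The first bound in (15), applied to $E=S\setminus G$, gives $|S\setminus G|\le\delta_0T$. Taking $c\le\delta_0$ in the condition on $\epsilon$, we get $|G^c|\le2\delta_0T$. For any unit vector $x$,
$$\sum_{s\in G}(x^\top\hat\Sigma_su)^2\le\sum_{s\in G}(x^\top\hat\Sigma_sx)(u^\top\hat\Sigma_su)\le(\kappa+1)^2T\|u\|^2.$$
Since $v_s=\hat\Sigma_su+(\hat\Sigma_s-\Sigma)\beta_t+(\Sigma\beta_t-w_t)$, the matrix $(v_s)_{s\in G}$ has norm $O(\sqrt T(\|u\|+\psi))$. By Lemma 5, so does $(v_s)_{s\in V}$.

The sets $V$ and $G$ differ in at most $6\delta_0T$ tasks. By the Cauchy–Schwarz inequality,
$$\Big\|\frac1T\sum_{s\in V}v_s-\frac1T\sum_{s\in G}v_s\Big\|\lesssim\sqrt{\delta_0}\,(\|u\|+\psi).$$
By (15) we also have $\|T^{-1}\sum_{s\in G}v_s-\Sigma u\|\lesssim\delta_0\|u\|+\psi$. Since $\|I-\Sigma/\kappa\|\le1-\kappa^{-2}$, the next error $u'$ satisfies
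$$\|u'\|\le\big(1-\kappa^{-2}+C\sqrt{\delta_0}\big)\|u\|+C\psi.$$
For small $\delta_0$, the factor in parentheses is at most $1-\kappa^{-2}/2$. The initial error is at most $1$, and $\psi\ge n^{-1/2}$. So the error is $O(\psi)$ after $\lceil C\log n\rceil$ rounds. ∎
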